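\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Multi-Stage Electricity Markets with Risk Aversion and Unlimited Forward Trading: Equilibrium under Smooth Forecast Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multi-stage electricity market on a DC network whose price-taking participants may be risk averse and may hold forward positions of any size at any bus. Costs are convex and Lipschitz, outputs and forecast revisions are bounded, and the market can always be balanced. Risk is evaluated stage by stage with continuous, law-invariant convex risk measures. Forward contracts pay endogenous nodal prices, so the set of risks that can be hedged jumps with congestion. We prove that a sequential competitive equilibrium (SCEq) nevertheless exists under a \textit{smooth-forecast} condition. This asks that the next forecast revision contain an error which has a conditional density on the directions where production is committed ahead, and which does not affect the law of later data. Existence holds for every such market, with no position limit or rank condition, and extends to options on real-time prices. An SCEq also exists, for any distribution, under a \textit{neutral-counterparty} condition; this case contains the two-stage theorem of Dahlin and Jain. Without either condition, existence fails on an open set of markets with two buses and three scenarios.
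\end{abstract}

\section{Introduction}
Wholesale electricity is traded several times before it is delivered. An independent system operator (ISO) clears a day-ahead market, often some intraday markets, and finally a real-time (RT) market, each with one price per bus. The early markets schedule slow plants. They also let generators, load serving entities (LSEs) and virtual bidders exchange the risk of later prices.

Renewable generation makes this second role more important, and motivates designs in which the stages are cleared jointly. Dahlin and Jain \cite{DJ} proved that such a market has a sequential competitive equilibrium (SCEq). Their theorem concerns two stages, finitely many scenarios, and risk-neutral participants with smooth, strictly convex costs who cannot resell energy. The equilibrium is read off from the social planner's problem.

Once participants are risk averse and hedge with nodal forwards, that argument is unavailable and a new obstacle appears. The spread between two buses pays nothing if no line is congested. If the slightest congestion occurs in one scenario, a large enough position in the spread insures that scenario fully. Hedging opportunities therefore jump as the forward dispatch varies. This is the phenomenon behind Hart's example of nonexistence in incomplete markets \cite{Hart}. The usual remedies are to bound positions, to exclude changes of rank, or to settle for generic existence.

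In this paper, we show that noise in the forecasts removes the obstacle. We allow any number of stages, any DC network, nonsmooth convex costs, and polyhedral position sets that may be the whole space. We assume Lipschitz costs, bounded outputs and revisions, feasibility of balancing, and continuous law-invariant convex risk measures (Assumptions~\ref{a:data} and \ref{a:risk}).

Our main result, Theorem~\ref{t:main}(i), is that an SCEq then exists under a \emph{smooth-forecast} condition. For a two-stage market with resale and an LSE at each bus that has a slow plant, it suffices that renewable output has a density. With more stages, it suffices to add arbitrarily small independent errors with densities at those buses to an otherwise arbitrary bounded forecast process. The proof rests on two observations. First, a change in forward production can be treated as a translation of the forecast error, which leaves future prices fixed and moves only the probability measure. Second, hedges that become available under a nearby measure are worth almost nothing, however large the positions.

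Theorem~\ref{t:main}(ii) allows any distribution when risk-neutral participants can absorb the positions of the others. It contains the existence theorem of \cite{DJ}. We then give welfare theorems and a market mechanism. Finally, we show that if both conditions are dropped, the resale version of the market in \cite{DJ} can robustly fail to have an SCEq.

\textbf{Related work.} \emph{Equilibria in stochastic electricity markets:} Risk-neutral equilibria are treated in \cite{PZP,Wang,DJ}. They come from duality for stochastic programs \cite{RW}, and so does the first step of our proof of Theorem~\ref{t:main}(ii), for which we claim no novelty. With risk aversion and complete risk trading there is again a planner's problem \cite{RS,FP}. Scenario-based equilibria without complete risk trading are studied in \cite{GLP,CZ,DERS}. For instance, \cite{CZ} proves existence when prices are capped and risk is not traded. In \cite{KPRZ} the distribution may be continuous, but losses and contract payoffs are exogenous.

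\emph{Existence in incomplete markets:} Radner \cite{Radner} proved existence with bounded short sales. Without bounds, existence is generic for real assets and finitely many states \cite{DS}, and can fail robustly for options \cite{PK}. Our counterexample is of the latter kind. Krasa \cite{Krasa} showed that the fraction of option economies with an equilibrium tends to one as aggregate supply becomes more variable. Anderson and Raimondo \cite{AR} give conditions that exclude drops of rank, whereas we permit them.

The closest existence results are \cite{CHKP} and \cite{AKP}. The first allows many periods and general probability spaces, but its securities have exogenous payoffs. We borrow its backward recursion. The second has an endogenous spot price, with two dates, one commodity, exponential utilities and linear demand, so that the physical decision only shifts the spot price by a constant. We follow its plan of clearing the forward market for a given physical decision and then proving stability. Our noise structure is modeled on noisy stochastic games \cite{Duggan}; see also \cite{BKK}. We are not aware of an earlier exact existence theorem for a congested network with risk aversion and unlimited nodal forwards, even with two stages.

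\section{Electricity Market Model}\label{s:model}
The network has $N$ buses. The market meets at stages $t=1,\dots,T$, and stage $T$ is the RT market. There are $d\ge N$ products, with unit vectors $e_1,\dots,e_d$. Product $i\le N$ is energy delivered at bus $i$ after stage $T$. Further products are optional. Finitely many participants are indexed by $k$, with $k=0$ for the ISO.

At stage $t$ everyone observes a state $s_t$ in a standard Borel space $S$ and a forecast revision $\xi_t=(\xi_{t,k})_k$ in a compact set $\Xi_t$. Here $\xi_{t,k}\in\R^d$ is the change in participant $k$'s uncontrolled supply. The state $s_1$ is given and $\Xi_1=\{0\}$. Given the history $h_t=(s_1,\xi_1,\dots,s_t,\xi_t)$, the pair $(s_{t+1},\xi_{t+1})$ has law $\kappa_t(\cdot\mid s_t)$, for a Borel kernel $\kappa_t$. Since $s_t$ may record the past, every bounded revision process has this form.

At stage $t$, participant $k$ commits a net output $x_{t,k}\in X_{t,k}\subset\R^d$ at cost $c_{t,k}(x_{t,k},s_t)$, and chooses an open position $\theta_{t,k}\in\Theta_{t,k}\subset\R^d$. It sells
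\begin{equation}\label{e:sale}
y_{t,k}=\theta_{t-1,k}+\xi_{t,k}+x_{t,k}-\theta_{t,k},\qquad \theta_{0,k}=0,
\end{equation}
at the price vector $P_t$. The choice $\Theta_{t,k}=\{0\}$ forbids open positions, and $\Theta_{t,k}=\R^d$ allows unlimited virtual bidding. For $k\ne0$ we take $\Theta_{T,k}=\{0\}$.

The ISO has no output or revisions. At every stage its position is a vector of nodal injections allowed by the DC power flow model:
\[
\Theta_{t,0}=\Big\{\sum_{i,j}B_{ij}(\phi_i-\phi_j)e_i\ :\ \phi\in\R^N,\ B_{ij}(\phi_i-\phi_j)\le f_{ij}^{\max}\ \ \forall\, i,j\Big\},
\]
where $B_{ij}=B_{ji}$ are susceptances, $f^{\max}_{ij}\ge0$ are line limits and $\phi_i$ are phase angles.

Let $u_t=\sum_k(\theta_{t-1,k}+\xi_{t,k})$ be the aggregate position brought into stage $t$. The stage-$t$ market \emph{clears} if $\sum_ky_{t,k}=0$. Equivalently, $(x_t,\theta_t)$ lies in $C_t(u_t)$, where
\[
C_t(u)=\Big\{(x,\theta):\ x_k\in X_{t,k},\ \theta_k\in\Theta_{t,k}\ \ \forall\,k,\quad \sum_k(\theta_k-x_k)=u\Big\}.
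\]
The reachable aggregate positions are $U_1=\{0\}$ and
\[
U_{t+1}=\Big\{u+\sum_k(x_k+\xi_k):\ u\in U_t,\ (x,\theta)\in C_t(u),\ \xi\in\Xi_{t+1}\Big\}.
\]

\begin{assumption}\label{a:data}
Each $X_{t,k}$ is a nonempty polytope and each $\Theta_{t,k}$ is a polyhedron containing $0$. Each $c_{t,k}$ is bounded and Borel on $X_{t,k}\times S$, and is convex and $\Lambda$-Lipschitz in $x$. The set $C_t(u)$ is nonempty for all $t$ and $u\in U_t$.
\end{assumption}

Linear images of polyhedra are polyhedra \cite[Thm.~19.3]{Rock}, and hence closed. In particular, each $U_t$ is compact.

Participant $k$ evaluates a bounded random loss $Y$ by a real number $\rho_k(Y)$ that depends only on the law of $Y$.

\begin{assumption}\label{a:risk}
Each $\rho_k$ is monotone and convex in $Y$, with $\rho_k(0)=0$ and $\rho_k(Y+b)=\rho_k(Y)+b$ for $b\in\R$. Moreover, $\rho_k(Y_n)\to\rho_k(Y)$ whenever the $Y_n$ are uniformly bounded and converge to $Y$ in distribution.
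\end{assumption}

Examples are conditional value-at-risk (CVaR), entropic risk and mean-semideviation. We call $k$ \emph{risk neutral} if $\rho_k=\E$, and \emph{risk averse} otherwise.

Participants take the prices $P_t(h_t)$ as given and apply $\rho_k$ to conditional laws, one stage at a time. By \eqref{e:sale} and cash additivity, the optimal cost-to-go of participant $k$ has the form $v_{t,k}(h_t)-P_t\cdot(\theta_{t-1,k}+\xi_{t,k})$, where $v_{t,k}(h_t)$ is the value of
\[
(\text{PAR}_{t,k})\qquad\min_{x\in X_{t,k},\,\theta\in\Theta_{t,k}}\ c_{t,k}(x,s_t)-P_t\cdot(x-\theta)+\rho_k\big(v_{t+1,k}-P_{t+1}\cdot(\theta+\xi_{t+1,k})\,\big|\,h_t\big).
\]
The last term is absent for $t=T$.

A \emph{plan} consists of Borel functions $(x_{t,k},\theta_{t,k})$ of $h_t$ with values in $X_{t,k}\times\Theta_{t,k}$. It is \emph{feasible} if all markets clear almost surely. The social planner solves
\[
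(\text{SPP})\qquad J^*=\min\ J(x):=\E\sum_{t,k}c_{t,k}(x_{t,k},s_t)\quad\text{over feasible plans},
\]
and its solutions are called \emph{efficient}.

In the following examples an LSE has demand $D_k$. It covers a shortfall $r$ by demand response and blackouts at the convex cost
\[
H_k(r)=\min\{c_{\text{dr},k}(r_1)+c_{\text{bo},k}(r_2):\ r_1,r_2\ge0,\ r_1+r_2\ge r\}.
\]

\begin{example}[The market of \cite{DJ}]\label{x:dj}
Let $T=2$ and fix a large capacity $\bar q$. A generator at bus $i$ has $X_{t,k}=[0,\bar q]e_i$ and $\Theta_{t,k}=\{0\}$. To forbid resale, give LSE $k$ at bus $i$ its own product $k'$, which is energy behind its meter. Its renewable output $W_k\in[0,\bar w_k]$ enters as $\xi_{2,k}=W_ke_{k'}$, and $\Theta_{1,k}=\R e_{k'}$. At each stage it buys some $q\in[0,\bar q]$, which contributes $q(e_{k'}-e_i)$ to its net output. At stage 2 it also consumes some $m\in[0,2\bar q+\bar w_k]$, which contributes $-me_{k'}$ and costs $H_k(D_k-m)$. The RT market can always clear with no further purchases.
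\end{example}

\begin{example}[Resale and virtual bidding]\label{x:resale}
Let $d=N$. A generator at bus $i$ has $X_{t,k}=[0,\bar q_{t,k}]e_i$. An LSE at bus $i$ has revisions along $e_i$ that sum to $W_ke_i$. For $t<T$ it has $X_{t,k}=\{0\}$ and $\Theta_{t,k}=\R^N$. At stage $T$ it consumes $m\in[-\bar m,\bar m]$ at cost $H_k(D_k-m)$. Any number of virtual bidders may be added. If every bus with a plant scheduled before stage $T$ has an LSE, and $\bar m$ is large, the LSEs can absorb every reachable position.
\end{example}

\section{Sequential Competitive Equilibrium and Efficient Allocations}\label{s:eq}

\begin{definition}
A \emph{sequential competitive equilibrium} (SCEq) consists of a feasible plan and bounded Borel functions $P_t,v_{t,k}$ of $h_t$ such that, almost surely and for all $t$ and $k$, the pair $(x_{t,k},\theta_{t,k})$ solves $(\text{PAR}_{t,k})$ with value $v_{t,k}$.
\end{definition}

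Let $V_t$ be the linear span of $\bigcup_kX_{t,k}$.

\begin{definition}[Smooth-Forecast Condition]
For each $t<T$,
\[
\xi_{t+1,k}=\bar\xi_{t,k}(s_{t+1})+M_{t,k}\,\varepsilon_{t+1},\qquad \varepsilon_{t+1}\in V_t.
\]
Here the $\bar\xi_{t,k}$ are bounded Borel functions, and the $M_{t,k}:V_t\to\R^d$ are linear maps with $\sum_kM_{t,k}\varepsilon=\varepsilon$. For every value of $s_t$, the error $\varepsilon_{t+1}$ has a conditional density given $s_{t+1}$, with respect to Lebesgue measure on $V_t$.
\end{definition}

The density need not be continuous or positive, and its support may be arbitrarily small. In Example~\ref{x:resale} with $T=2$, the condition holds whenever $W=(W_k)$ has a density. To see this, choose one LSE at each bus that has a first-stage plant, let $\varepsilon_2$ collect their outputs, and let $s_2$ collect the other outputs. For $T>2$, note that $\varepsilon_{t+1}$ does not affect the law of later data once $s_{t+1}$ is known. All persistent dependence is carried by the state.

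\begin{definition}[Neutral-Counterparty Condition]
For each $t<T$ and each risk-averse $k$, some risk-neutral $j$ satisfies $\Theta_{t,j}+\operatorname{span}\Theta_{t,k}=\Theta_{t,j}$.
\end{definition}

This holds if everyone is risk neutral, or if one risk-neutral participant has no position limits.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:data} and \ref{a:risk} hold.

\emph{(i)} Under the smooth-forecast condition, an SCEq exists in which the prices and decisions at stage $t$ depend only on $(s_t,u_t)$.

\emph{(ii)} Under the neutral-counterparty condition, an SCEq exists.
\end{theorem}

Besides Kakutani's theorem, we use two standard tools. \emph{Hoffman's bound} \cite{Hoffman} says that for each matrix $G$ there is a constant $C$ with $\operatorname{dist}(w,\{w':Gw'\le g\})\le C|(Gw-g)^+|$ whenever this polyhedron is nonempty. The \emph{selection theorem} \cite[Thm.~18.18]{Kechris} implies that a Borel subset of $A\times\R^n$ with nonempty closed sections, where $A$ is standard Borel, contains the graph of a Borel function on $A$.

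\subsection{Stability of Hedging}
Define the \emph{risk premium} $R_k=\rho_k-\E$. It is convex, unchanged by adding constants, and $2$-Lipschitz in the supremum norm. A superscript indicates the underlying measure. Assumption~\ref{a:risk} gives
\begin{equation}\label{e:cont}
R_k^{\mu_n}(Y_n)\to R_k^\mu(Y),\qquad \rho_k^{\mu_n}(Y_n)\to \rho_k^\mu(Y),
\end{equation}
whenever $Y$ is bounded, $Y_n\to Y$ uniformly, and $\mu_n\to\mu$ in total variation.

Parts (i) and (iii) of the next lemma are known; see \cite{FS} and \cite{BKMS}. We include their short proofs. All random variables in it are bounded.

\begin{lemma}\label{l:risk}
\emph{(i)} $R_k(\E[Y\mid Y'])\le R_k(Y)$. In particular, $R_k\ge0$.

\emph{(ii)} If $\mu,\nu$ are probability measures with $\mu\ge\alpha\nu$ and $0<\alpha\le1$, then $R_k^\nu(\alpha Y)\le R_k^\mu(Y)$.

\emph{(iii)} If $Y$ is not almost surely constant and $R_k(\tau Y)=0$ for all $\tau>0$, then $k$ is risk neutral.
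\end{lemma}
\begin{IEEEproof}
(i) Take copies $Y_1,Y_2,\dots$ of $Y$ that are conditionally i.i.d.\ given $Y'$. Their averages converge boundedly in probability to $\E[Y\mid Y']$. By convexity, each average has premium at most $R_k(Y)$. Now use continuity. Taking $Y'$ constant gives $R_k\ge0$.

(ii) Write $\mu=\alpha\nu+(1-\alpha)\nu'$. Let $Y_1,Y_2$ be independent, with the laws of $Y$ under $\nu$ and $\nu'$. Using an independent coin, let $\hat Y$ equal $Y_1$ with probability $\alpha$ and $Y_2$ otherwise. Then $\hat Y$ has the law of $Y$ under $\mu$, and $\E[\hat Y\mid Y_1]$ is $\alpha Y_1$ plus a constant. Apply (i).

(iii) We may assume $\E Y=0$. The variable $Y_0=\E[Y\mid \mathbf 1_{\{Y>0\}}]$ takes two values $-b_1<0<b_2$, and $R_k(\tau Y_0)=0$ by (i). Given any centered $Y'$, choose $\tau$ with $-\tau b_1\le Y'\le\tau b_2$. Round $Y'$ at random to one of these endpoints, with conditional mean $Y'$. The result is centered, so it has the law of $\tau Y_0$. By (i), $R_k(Y')=0$.
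\end{IEEEproof}

The following lemma is the key step. Its positions $\theta^n$ may be unbounded, and portfolios that are riskless under $\mu$ may be useful hedges under every $\mu_n$.

\begin{lemma}\label{l:stable}
Let $Q:\Omega\to\R^d$ and $L_k:\Omega\to\R$ be bounded measurable functions. Let $L_k^n\to L_k$ uniformly, and let the probability measures $\mu_n$ converge to $\mu$ in total variation. Let $\mathcal C$ be a polyhedron, and suppose that $(x^n,\theta^n)\in\mathcal C$ and $x^n\to x$. Then some $\theta$ satisfies $(x,\theta)\in\mathcal C$ and
\begin{equation}\label{e:lsc}
\sum_kR_k^\mu(L_k-Q\cdot\theta_k)\le\liminf_n\sum_kR_k^{\mu_n}(L_k^n-Q\cdot\theta_k^n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By the Lipschitz property we may take $L_k^n=L_k$. The projection of $\mathcal C$ onto $x$ is closed, so there is nothing to prove if the right side is infinite. Otherwise, pass to a subsequence along which the sum converges to its lower limit. Since the terms are nonnegative, they are all bounded by some constant $C$.

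Let $\alpha_n$ be the mass of the minimum $\mu_n\wedge\mu$ of the two measures, and put $\nu_n=(\mu_n\wedge\mu)/\alpha_n$. Then $\alpha_n\to1$, $\nu_n\ll\mu$, and $\nu_n\to\mu$ in total variation. Let $\Pi$ be the orthogonal projection whose kernel is
\[
\{b\in\R^d:\ Q\cdot b\text{ is $\mu$-almost surely constant}\},
\]
and put $b_k^n=\Pi\theta_k^n$. The function $Q\cdot(\theta_k^n-b_k^n)$ is $\nu_n$-almost surely constant. Since $\mu_n\ge\alpha_n\nu_n$, Lemma~\ref{l:risk}(ii) gives
\begin{equation}\label{e:dom}
R_k^{\nu_n}\big(\alpha_n(L_k-Q\cdot b_k^n)\big)\le R_k^{\mu_n}(L_k-Q\cdot\theta_k^n)\le C.
\end{equation}

We claim that $(b_k^n)_n$ is bounded for each risk-averse $k$. If not, then along a subsequence $r_n=|b_k^n|\to\infty$ and $b_k^n/r_n\to b$, a unit vector in the range of $\Pi$. Fix $\tau>0$. For $r_n\ge\tau$, convexity and \eqref{e:dom} give
\[
R_k^{\nu_n}\Big(\frac{\tau\alpha_n}{r_n}(L_k-Q\cdot b_k^n)\Big)\le\frac{\tau C}{r_n}.
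\]
By \eqref{e:cont}, $R_k^\mu(-\tau Q\cdot b)=0$. But $Q\cdot b$ is not $\mu$-almost surely constant, which contradicts Lemma~\ref{l:risk}(iii).

We may therefore assume that $b_k^n\to b_k$ for every risk-averse $k$. The image of $\mathcal C$ under the linear map $(x,\theta)\mapsto(x,(\Pi\theta_k)_{k\text{ risk averse}})$ is closed. So some $(x,\theta)\in\mathcal C$ has $\Pi\theta_k=b_k$ for all these $k$. By \eqref{e:cont}, the left side of \eqref{e:dom} converges to
\[
R_k^\mu(L_k-Q\cdot b_k)=R_k^\mu(L_k-Q\cdot\theta_k).
\]
Risk-neutral participants contribute zero to both sides of \eqref{e:lsc}. Summing over $k$ completes the proof.
\end{IEEEproof}

We also need a uniform bound on prices.

\begin{lemma}\label{l:mult}
Let $\Phi:\R^n\to\R$ be convex and $\Lambda'$-Lipschitz, and let $w^*$ minimize $\Phi$ subject to $Gw\le g$ and $Aw=u$. Then there is a vector $P$ with $|P|\le C\Lambda'$ such that $w^*$ minimizes $\Phi(w)+P\cdot Aw$ subject to $Gw\le g$. The constant $C$ depends only on $G$ and $A$.
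\end{lemma}
\begin{IEEEproof}
By the optimality condition \cite[Thm.~27.4]{Rock}, some $\gamma\in\partial\Phi(w^*)$ has $-\gamma$ in the cone generated by the active rows of $G$ and the rows of $\pm A$. By Carath\'eodory's theorem, linearly independent rows suffice. There are finitely many such families of rows, so the coefficients are at most a constant times $|\gamma|\le\Lambda'$. The coefficients of the rows of $A$ form $P$.
\end{IEEEproof}

To apply this lemma, we extend each cost to the convex $\Lambda$-Lipschitz function $x\mapsto\min_{x'\in X_{t,k}}\{c_{t,k}(x',s)+\Lambda|x-x'|\}$ on $\R^d$.

\subsection{Existence under the Smooth-Forecast Condition}
\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(i)]
We construct Borel functions $x_t,\theta_t,P_t,v_{t,k}$ on $S\times U_t$ by backward induction, with $P_t$ and $v_{t,k}$ bounded. We extend the latter by zero for $u\notin U_t$.

Fix $(s,u)\in S\times U_t$. For $t<T$ and a conjectured aggregate output $z$, let $(s',\xi)$ have law $\kappa_t(\cdot\mid s)$ and put
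\[
u'=u+z+\sum_j\xi_j,\qquad Y_k(\theta_k;z)=v_{t+1,k}(s',u')-P_{t+1}(s',u')\cdot(\theta_k+\xi_k).
\]
For $t=T$ put $Y_k=0$. Define
\[
\Psi_k(x_k,\theta_k;z,P)=c_{t,k}(x_k,s)-P\cdot(x_k-\theta_k)+\rho_k(Y_k(\theta_k;z)).
\]
Call $(x,\theta,P)$ a \emph{stage equilibrium} if $(x,\theta)\in C_t(u)$ and each $(x_k,\theta_k)$ minimizes $\Psi_k(\cdot,\cdot\,;\sum_jx_j,P)$ over $X_{t,k}\times\Theta_{t,k}$. Steps 1 and 2 concern $t<T$.

\emph{Step 1: Change of variables.} The set $\mathcal Z=\{\sum_kx_k:(x,\theta)\in C_t(u)\}$ is a nonempty polytope in $V_t$. For $z\in\mathcal Z$, let $\mu_z$ be the law of $\omega=(s',\zeta)$, where $\zeta=\varepsilon_{t+1}+z$. All these laws live on $\Omega=S\times K$, for a compact set $K\subset V_t$. Let $\nu$ be the law of $s'$ and $f(s',\cdot)$ the conditional density of $\varepsilon_{t+1}$. Then
\[
\|\mu_z-\mu_{z'}\|=\int_S\int_{V_t}|f(s',\zeta-z)-f(s',\zeta-z')|\,d\zeta\,\nu(ds').
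\]
This tends to zero as $z'\to z$, by continuity of translation in $L^1$ and dominated convergence.

In the new variables, $u'=u+\sum_j\bar\xi_{t,j}(s')+\zeta$ is a function of $\omega$ that does not involve $z$. Hence $Y_k(\theta_k;z)=L_k^z-Q\cdot\theta_k$, where
\[
Q(\omega)=P_{t+1}(s',u'),\qquad L_k^z(\omega)=v_{t+1,k}(s',u')-Q(\omega)\cdot\big(\bar\xi_{t,k}(s')+M_{t,k}(\zeta-z)\big).
\]
These functions are bounded. The function $Q$ does not depend on $z$, and $L_k^z$ is Lipschitz in $z$, uniformly in $\omega$. By \eqref{e:cont}, $\Psi_k$ is jointly continuous in $(x_k,\theta_k,z,P)$ for $z\in\mathcal Z$. No continuity of $P_{t+1}$ or $v_{t+1,k}$ has been used.

\emph{Step 2: A fixed point.} Consider the convex function
\[
\Phi(x,\theta;z)=\sum_k\big[c_{t,k}(x_k,s)+\rho_k(Y_k(\theta_k;z))\big].
\]
On $C_t(u)$ we have $\sum_k\theta_k=u+\sum_kx_k$, and so
\[
\Phi(x,\theta;z)=\sum_kc_{t,k}(x_k,s)+\E^{\mu_z}\Big[\sum_kL_k^z-Q\cdot\Big(u+\sum_kx_k\Big)\Big]+\sum_kR_k^{\mu_z}(L_k^z-Q\cdot\theta_k).
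\]
The first two terms are continuous in $(x,z)$ and free of $\theta$. Suppose $z_n\to z$ in $\mathcal Z$, $(x^n,\theta^n)\in C_t(u)$ and $x^n\to x$. Lemma~\ref{l:stable} gives a $\theta$ with $(x,\theta)\in C_t(u)$ and
\begin{equation}\label{e:closed}
\Phi(x,\theta;z)\le\liminf_n\Phi(x^n,\theta^n;z_n).
\end{equation}

Let $\Gamma(z)\subset\mathcal Z$ be the set of sums $\sum_kx_k$ over all minimizers of $\Phi(\cdot,\cdot\,;z)$ on $C_t(u)$. This set is convex. It is nonempty, because $x$ ranges over a compact set and \eqref{e:closed} applies to a minimizing sequence with $z_n=z$.

To see that $\Gamma$ has a closed graph, let $z_n\to z$ and let $(x^n,\theta^n)$ be minimizers for $z_n$. Pass to a subsequence with $x^n\to x$, and take $\theta$ from \eqref{e:closed}. For every $(x',\theta')\in C_t(u)$,
\[
\Phi(x,\theta;z)\le\lim_n\Phi(x',\theta';z_n)=\Phi(x',\theta';z).
\]
Thus $\sum_kx_k\in\Gamma(z)$. By Kakutani's theorem, some $(x,\theta)$ minimizes $\Phi(\cdot,\cdot\,;z)$ on $C_t(u)$ with $z=\sum_kx_k$.

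For $t=T$ the same conclusion is immediate, since $\Phi$ depends only on $x$, which ranges over a polytope.

\emph{Step 3: Prices.} Each $\rho_k$ is $1$-Lipschitz in the supremum norm. So $\Phi(\cdot,\cdot\,;z)$ has a Lipschitz constant that depends only on $\Lambda$, the bound on $P_{t+1}$ and the number of participants. Apply Lemma~\ref{l:mult} to the constraint $\sum_k(\theta_k-x_k)=u$. We obtain $P$ such that $(x,\theta)$ minimizes $\sum_k\Psi_k$ over $\prod_k(X_{t,k}\times\Theta_{t,k})$. This problem separates over $k$, so $(x,\theta,P)$ is a stage equilibrium. Moreover, $|P|\le C_t^*$ for a constant $C_t^*$ independent of $(s,u)$.

\emph{Step 4: Measurability.} The law of $Y_k(\theta_k;z)$ is a Borel function of $(s,u,\theta_k,z)$, by Fubini's theorem for kernels. Also, $\rho_k$ is continuous on the laws supported in $[-n,n]$, for each $n$. Thus $\Psi_k$ is Borel in all its variables, including $(s,u)$. By continuity, minimality can be tested on a countable dense subset of $X_{t,k}\times\Theta_{t,k}$.

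The stage equilibria with $|P|\le C_t^*$ therefore form a Borel set. Its sections over $(s,u)$ are nonempty by Step 3 and closed by the continuity of $\Psi_k$. The selection theorem gives Borel functions $x_t,\theta_t,P_t$. Let $v_{t,k}$ be the resulting value of $\Psi_k$.

\emph{Step 5: Bounded values.} Choosing $\theta_k=0$ shows that each $v_{t,k}$ is bounded above. Since $\rho_k\ge\E$ and the market clears,
\[
\sum_kv_{t,k}\ge\sum_kc_{t,k}(x_{t,k},s)+P_t\cdot u+\E\Big[\sum_kv_{t+1,k}(s',u')-P_{t+1}(s',u')\cdot u'\Big],
\]
with no expectation term for $t=T$. The right side is bounded, so each $v_{t,k}$ is also bounded below. This completes the induction.

Finally, start from $u_1=0$ and evaluate the functions at $(s_t,u_t)$, where
\[
u_{t+1}=u_t+\sum_k\big(x_{t,k}(s_t,u_t)+\xi_{t+1,k}\big)\in U_{t+1}.
\]
This defines Borel functions of the history. All markets clear, and $\Psi_k$ is exactly the objective of $(\text{PAR}_{t,k})$. We have obtained an SCEq.
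\end{IEEEproof}

The proof places no continuity requirement on payoffs, so it also covers price caps, options on nodal spreads and similar contracts.

\begin{corollary}\label{c:options}
Under the hypotheses of Theorem~\ref{t:main}(i), add finitely many contracts in zero net supply. Let contract $j$ pay $g_j(s_T,P_T)$ at stage $T$, where $g_j$ is Borel and is bounded when $P_T$ is bounded. Before stage $T$, let each participant hold these contracts in any given polyhedron containing $0$. Then the enlarged market has an SCEq.
\end{corollary}
\begin{IEEEproof}
Treat the contracts as new products that have coordinate zero in all outputs, revisions and terminal positions. The hypotheses are preserved. The terminal prices of these products do not enter $(\text{PAR}_{T,k})$. So we may set them equal to the $g_j$ at the start of the induction.
\end{IEEEproof}

\subsection{Existence under the Neutral-Counterparty Condition}
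Define the \emph{forward premium} by $\pi_t=P_t-\E[P_{t+1}\mid h_t]$ for $t<T$, and put $\pi_T=P_T$. The objective of $(\text{PAR}_{t,k})$ equals
\begin{equation}\label{e:split}
\big[c_{t,k}(x,s_t)-P_t\cdot x\big]+\pi_t\cdot\theta+R_k\big(v_{t+1,k}-P_{t+1}\cdot(\theta+\xi_{t+1,k})\,\big|\,h_t\big)+\E[v_{t+1,k}-P_{t+1}\cdot\xi_{t+1,k}\mid h_t],
\end{equation}
where the last two terms are absent for $t=T$.

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(ii)]
\emph{Step 1: Risk-neutral prices.} An adapted process $x$ with $x_{t,k}\in X_{t,k}$ belongs to a feasible plan exactly when
\[
\sum_{\tau\le t}\sum_k(x_{\tau,k}+\xi_{\tau,k})\in\sum_k\Theta_{t,k}\quad\text{almost surely, for all }t.
\]
In that case the positions can be chosen bounded and Borel, by Hoffman's bound and the selection theorem. These processes form a closed, bounded, convex subset of $L^2$, which is nonempty by Assumption~\ref{a:data}. Since $J$ is convex and continuous, it has a minimizer $x^*$. Let $\theta^*$ be corresponding bounded positions.

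Take any plan with integrable positions, and let $\eta_t=\sum_ky_{t,k}$ be its excess supply. Build a feasible plan recursively by letting $(\tilde x_t,\tilde\theta_t)$ be the nearest point to $(x_t,\theta_t)$ in $C_t(\tilde u_t)$. Let $\delta_t$ be the distance between these points, with $\delta_0=0$. The point $(x_t,\theta_t)$ violates only the balance equation of $C_t(\tilde u_t)$, and does so by $\eta_t+\tilde u_t-u_t$. Hoffman's bound gives $\delta_t\le C(|\eta_t|+\delta_{t-1})$. Since costs are Lipschitz,
\[
J(x)-J^*\ge-C'\|\eta\|_1,\qquad \|\eta\|_1=\E\sum_t|\eta_t|,
\]
for a constant $C'>0$.

Consider the convex set of pairs $(\eta,r)$ such that $r\ge J(x)-J^*$ for some plan with integrable positions and excess supply $\eta$. It is disjoint from the open cone $\{r<-C'\|\eta\|_1\}$. Separate the two sets in the product of $\R$ with the space of adapted integrable processes. The coefficient of $r$ is positive, because the cone projects onto all $\eta$. We obtain a bounded adapted process $P$ with
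\[
J(x)-\E\sum_tP_t\cdot\eta_t\ge J^*
\]
for all such plans, with equality at $(x^*,\theta^*)$. Up to a constant, the left side is
\[
\sum_{t,k}\E\big[c_{t,k}(x_{t,k},s_t)-P_t\cdot x_{t,k}+\pi_t\cdot\theta_{t,k}\big].
\]
Replace one decision, on an arbitrary event determined by $h_t$, by a point of a countable dense set. This shows that, almost surely, $x^*_{t,k}$ minimizes the bracket in \eqref{e:split} over $X_{t,k}$, and $\theta^*_{t,k}$ minimizes $\pi_t\cdot\theta$ over $\Theta_{t,k}$. So the plan is optimal for everyone at stage $T$, and for risk-neutral participants at every stage. The corresponding values are bounded.

\emph{Step 2: Hedging.} Let $k$ be risk averse, with counterparty $j$ at stage $t<T$. Since $\pi_t\cdot\theta$ has a minimum over $\Theta_{t,j}$, it vanishes on $\operatorname{span}\Theta_{t,k}$, almost surely. So $k$ needs only to minimize the term $R_k$ in \eqref{e:split}.

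Proceed backward in $t$. A minimizer exists by Lemma~\ref{l:stable}, applied to one participant, a fixed measure and a minimizing sequence. A Borel minimizer $\theta_{t,k}$ exists by the argument of Step 4 above. The minimum lies between $0$ and its value at $\theta=0$, so $v_{t,k}$ is bounded.

Finally, add $\theta^*_{t,k}-\theta_{t,k}$ to the position of $j$, for each risk-averse $k$. The position of $j$ stays in $\Theta_{t,j}$ and its objective is unchanged. Aggregate positions are also unchanged, so all markets still clear.
\end{IEEEproof}

\subsection{Social Welfare Theorems}
Equilibria with incomplete risk trading need not be efficient. The excess cost is controlled by the forward premia.

\begin{theorem}\label{t:welfare}
Let Assumptions~\ref{a:data} and \ref{a:risk} hold.

\emph{(i)} For any SCEq with outputs $x$ and any feasible plan with outputs $x'$,
\[
J(x)-J(x')\le\sum_{t<T}\E[\pi_t\cdot\Delta_t],\qquad \Delta_t=\sum_{\tau\le t}\sum_k(x_{\tau,k}-x'_{\tau,k}).
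\]

\emph{(ii)} Under the neutral-counterparty condition, every SCEq is efficient, and the outputs of every efficient plan are those of an SCEq.
\end{theorem}
\begin{IEEEproof}
Each $x_{t,k}$ minimizes the bracket in \eqref{e:split}. With $\Delta_0=0$, summation by parts gives
\[
J(x)-J(x')\le\E\sum_{t\le T}P_t\cdot(\Delta_t-\Delta_{t-1})=\sum_{t\le T}\E[\pi_t\cdot\Delta_t].
\]
Feasibility gives $\Delta_t=\sum_k(\theta_{t,k}-\theta'_{t,k})$. Each $\theta_{T,k}$ minimizes $\pi_T\cdot\theta$, so the term with $t=T$ is nonpositive. This proves (i).

Under the neutral-counterparty condition, every term is nonpositive. Indeed, risk-neutral participants minimize $\pi_t\cdot\theta$, and so this function vanishes on the position sets of the others. For the converse, note that the proof of Theorem~\ref{t:main}(ii) can start from any minimizer $x^*$.
\end{IEEEproof}

\begin{remark}
Theorem~1 of \cite{DJ} is a special case. Take Example~\ref{x:dj} with risk-neutral participants and finitely many scenarios of positive probability. An SCEq exists and is efficient, so it costs no more than the plan with no trade. The generation costs in \cite{DJ} grow without bound, so outputs and purchases are bounded independently of $\bar q$. For large $\bar q$ the capacity bounds are slack, and by convexity they can be removed. Market clearing makes each LSE's net trade in its own product $k'$ zero. Its decisions are therefore optimal among the plans that do not trade $k'$, which are the plans allowed in \cite{DJ}.
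\end{remark}

\section{Multi-Stage Network Mechanism}
Under the hypotheses of Theorem~\ref{t:main}(i), and with non-strategic participants, the following mechanism implements an SCEq. We make no claim about its computational cost.
\begin{enumerate}
\item Participants report their costs, constraints and risk measures.
\item The ISO carries out the backward induction and publishes the functions $x_t,\theta_t,P_t$. These determine the price after every history.
\item At stage $t$, the ISO announces $(s_t,u_t)$. Participant $k$ commits $x_{t,k}(s_t,u_t)$, moves to the position $\theta_{t,k}(s_t,u_t)$, and receives $P_t(s_t,u_t)\cdot y_{t,k}$.
\item After stage $T$, the injections $\theta_{T,0}$ are delivered. They respect all line limits.
\end{enumerate}

\section{Nonexistence with Finitely Many Scenarios}
We now show that the two conditions in Theorem~\ref{t:main} cannot both be dropped, even for the smooth, strictly convex costs of \cite{DJ}.

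\begin{example}\label{x:none}
In Example~\ref{x:resale}, let $T=2$ and take two buses joined by a line with limit $4$. Each bus has one generator and one LSE.

The generators hold no open positions. Each has an RT plant with capacity $20$ and cost $q^2/2$. The generator at bus 1 also has a first-stage plant with capacity $4$ and cost $11q^2/8$.

Each LSE has demand $11$, $\bar m=30$, and $c_{\text{dr}}(r)=c_{\text{bo}}(r)=10r+2r^2$. It uses CVaR with tail probability $1/4$. There are three equally likely scenarios $A,B,C$, with net demands $(d_1,d_2)=(11-W_1,11-W_2)$ equal to
\[
A:\ (5,5),\qquad B:\ (11,1),\qquad C:\ (7,7).
\]
The generators and the ISO may have any risk measures that satisfy Assumption~\ref{a:risk}.
\end{example}

\begin{theorem}\label{t:none}
The market in Example~\ref{x:none} satisfies Assumptions~\ref{a:data} and \ref{a:risk} and has no SCEq. This remains true after any sufficiently small change of the demands, renewable outputs, probabilities, line limit and cost coefficients.
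\end{theorem}
\begin{IEEEproof}
The assumptions hold by construction. Suppose that an SCEq exists, and write its first-stage output as $2a$, with $0\le a\le2$. We first check that the RT prices are
\[
P_2(A)=(5-a,5-a),\qquad P_2(C)=(7-a,7-a),\qquad
P_2(B)=\begin{cases}(7-2a,\,5),&a<1,\\ (6-a,\,6-a),&a\ge1.\end{cases}
\]
At these prices each RT plant produces a quantity equal to its nodal price, and each LSE consumes exactly $11$. The market clears with a flow into bus 1 of $-a$ in $A$ and $C$, and of $\min\{5-a,4\}$ in $B$. These flows are optimal for the ISO. Every RT equilibrium minimizes RT cost, so by strict convexity it has the same RT outputs. These are interior, so they determine the prices.

Each scenario has probability at least $1/4$, so the LSEs' CVaR is the maximum over scenarios. Thus LSE $i$ chooses $\theta_i\in\R^2$ to minimize $\max_w\ell_i(w)$, where
\[
\ell_i(w)=P_{2,i}(w)d_i(w)-\theta_i\cdot(P_2(w)-P_1).
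\]
First-stage clearing gives $\theta_1+\theta_2=2ae_1-f(e_1-e_2)$ for some $|f|\le4$. Optimality for the first-stage plant gives $P_{1,1}<11/2$ if $a<1$, and $P_{1,1}\ge11/2$ if $a\ge1$.

\emph{Case 1: $a<1$.} The three RT price vectors are affinely independent. So there are unique weights $\sigma_w$ with sum $1$ and $P_1=\sum_w\sigma_wP_2(w)$. The net payoffs $\theta_i\cdot(P_2(w)-P_1)$ range over all vectors with $\sigma$-mean zero. If some weight were negative, one such payoff would be strictly positive in every scenario, and the LSE's problem would be unbounded. Hence $\sigma\ge0$.

Each LSE can make its loss constant, and cannot change its $\sigma$-mean. So its optimal loss is maximal at every $w$ with $\sigma_w>0$. The same is then true of $\ell_1+\ell_2$. Up to a common constant, this sum equals $2(5-a)^2$ in $A$ and $2(7-a)^2$ in $C$. In $B$ it equals
\[
(7-2a)(11-2a)+5+f(2-2a)\le90-44a+4a^2\le2(7-a)^2-8.
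\]
Therefore $\sigma_C=1$ and $P_{1,1}=7-a>6$, a contradiction.

\emph{Case 2: $a\ge1$.} The two buses have the same RT price $\lambda_w$ in every scenario. They must have the same forward price $p$, since otherwise the LSEs' problems are unbounded. Let $b_i$ be the sum of the coordinates of $\theta_i$. Then $b_1+b_2=2a$ and
\[
\ell_i(w)=\lambda_wd_i(w)-b_i(\lambda_w-p).
\]
Since $p\ge11/2>\lambda_B>\lambda_A$, lowering $b_i$ strictly lowers both $\ell_i(A)$ and $\ell_i(B)$. So at an optimum the maximum of $\ell_i$ is attained at $C$. The inequalities $\ell_1(C)\ge\ell_1(B)$ and $\ell_2(C)\ge\ell_2(A)$ give
\[
b_1\le7(7-a)-11(6-a)=4a-17,\qquad b_2\le\tfrac12\big(7(7-a)-5(5-a)\big)=12-a.
\]
Thus $b_1+b_2\le3a-5<2a$, again a contradiction.

\emph{Perturbations.} After a small change of the data, the line still binds only in $B$. The two prices in $B$ differ exactly when $a$ is below a threshold close to $1$. In that case the price vectors remain affinely independent, because those of $A$ and $C$ are distinct points on the diagonal. In each regime, the prices and the bounds above are continuous in $a$ and the data. The numerical comparisons giving the two contradictions hold with a uniform margin on the closed intervals $[0,1]$ and $[1,2]$, respectively. They therefore persist.
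\end{IEEEproof}

In this example, congestion completes the market and raises the forward price. The higher price calls forth enough production to remove the congestion. Now add to $W_1$ an independent error that is uniform on $[0,\delta]$. The smooth-forecast condition then holds, so Theorem~\ref{t:main}(i) gives an SCEq for every small $\delta>0$.

\section{Conclusions}
We have extended the existence of sequential competitive equilibrium to multi-stage network markets with risk-averse participants and unlimited forward positions. Under Assumptions~\ref{a:data} and \ref{a:risk}, either a smooth-forecast or a neutral-counterparty condition is sufficient, and without them existence can fail robustly. Nonexistence in a scenario model may thus be caused by the discretization of the forecast. We have not shown that either condition is necessary for a given market. Uniqueness, computation, and preferences with wealth effects remain to be studied.

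\end{document}
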